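# Total Ignorance in Compositional Models of Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composition operator of Jiroušek, Vejnarová and Daniel distinguishes a basic assignment from its vacuous extension, although both express the same evidence. We ask whether this can be avoided. We construct an always defined operator that is insensitive to vacuous extension of its second argument and satisfies all the lemmas and theorems of their paper. It loses the law of stepwise composition, and this loss is unavoidable. On eleven binary variables, no operator that preserves its first argument, commutes with marginalization and conditions on focal elements as theirs does can have both properties. Our operator has both when the focal elements of the second argument are Cartesian products or affine sets. For binary variables, the affine sets form a maximal family, among those closed under projection, join and renaming, on which these requirements are compatible.

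**Keywords.** Belief function, operator of composition, vacuous extension, stepwise composition, Jeffrey's rule, impossibility theorem.

## 1 Introduction

Compositional models originated in probability theory, where they assemble a large distribution from small ones [3]. In 2007, Jiroušek, Vejnarová and Daniel [8] carried the construction over to belief functions. Their operator $\triangleright$, now also called f-composition, is defined for every pair of basic assignments. Whenever the second argument offers no matching focal element, the gap is filled with total ignorance.

Ignorance already present in the input is treated less well. Example 4 of [8], presented there as a witness of non-associativity, has a vacuous third assignment. It therefore shows that $m_1\triangleright m_2$ may change when $m_2$ is replaced by its vacuous extension, which expresses the same evidence [10]. The change can be complete. If $m_1$ is Bayesian, extending $m_2$ to one more variable of $m_1$ makes the operator discard $m_2$ altogether.

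The goal of this paper is to decide whether composition can be made *neutral*, that is, insensitive to such extensions. The answer has three parts.

1. There is a neutral operator for which every lemma and theorem of [8] remains true.
2. The original operator also obeys a law not stated in [8]: the variables of the second argument may be attached in two steps instead of one. This *stepwise* law is standard for probabilistic and valuation-based composition [3, 7]. Our main result, Theorem 2, says that it contradicts neutrality for every operator sharing three elementary properties of $\triangleright$, as soon as there are eleven variables with frames of equal size.
3. Both laws hold for our operator if the focal elements of the second argument have fibres of constant size. For binary variables this covers the affine sets, and no larger family closed under projection, join and renaming will do.

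The closest earlier work is Smets' extension of Jeffrey's rule [11], which corresponds to composition on nested frames. His Jeffrey geometric rule uses only exactly matching focal elements, as $\triangleright$ does. His Jeffrey–Dempster rule uses all focal elements that cover a given set, but it may alter an assignment that is updated by its own marginal. We take the idea of covering from that rule and retain only the smallest covers.

The d-composition of Jiroušek and Shenoy [7] is a quotient of commonality functions, for which both laws are formal identities. However, it may produce negative masses and so is not always defined. The two operators are compared in [5, 6]. Recently, Bloch and Fritz [1] characterized the gluing of consistent probability measures by naturality. Our question concerns the inconsistent pairs, and we know of no previous treatment of it.

Section 2 fixes the notation and defines the new operator. Section 3 gives its basic properties, and Section 4 deals with stepwise composition. Section 5 draws the consequences for compositional models.

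## 2 Notation

Each variable $i$ has a finite frame $\mathbf X_i$ with at least two elements. For a finite set $K$ of variables, $\mathbf X_K$ is the product of their frames, and $\mathbf X_\emptyset$ has one point. Projections are written $x^{\downarrow K}$ and $A^{\downarrow K}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is
$$A\otimes B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

A *basic assignment* $m$ on $\mathbf X_L$ is a probability distribution on the nonempty subsets of $\mathbf X_L$. Sets of positive mass are *focal*, and the *belief* in an event is the total mass of its subsets. We write $\delta_B$ for the assignment whose only focal element is $B$, and call $\delta_{\mathbf X_L}$ *vacuous*. Marginals and *vacuous extensions* are given by
$$m^{\downarrow Z}=\sum_B m(B)\,\delta_{B^{\downarrow Z}},\qquad m^{\uparrow L\cup W}=\sum_B m(B)\,\delta_{B\times\mathbf X_{W\setminus L}}.$$
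Unless stated otherwise, $m_1$ is defined on $\mathbf X_K$, $m_2$ on $\mathbf X_L$, and $Z=K\cap L$. The two are *projective* if $m_1^{\downarrow Z}=m_2^{\downarrow Z}$.

Let $m$ be an assignment on $\mathbf X_L$, let $Z\subseteq L$, and let $\emptyset\ne D\subseteq\mathbf X_Z$. If $D$ is focal for $m^{\downarrow Z}$, denote by $m[D]$ the normalized restriction of $m$ to the sets $B$ with $B^{\downarrow Z}=D$. Otherwise let $m[D]$ be vacuous. These alternatives correspond to cases [a] and [b] of Definition 1 in [8], which then reads
$$m_1\triangleright m_2=\sum_{A,B}m_1(A)\; m_2[A^{\downarrow Z}](B)\;\delta_{A\otimes B}. \tag{1}$$

**Definition 1** Let $*$ assign to each pair $m_1,m_2$ a basic assignment $m_1*m_2$ on $\mathbf X_{K\cup L}$. We call $*$ *admissible* if it satisfies the following conditions:

- **(C1)** $(m_1*m_2)^{\downarrow K}=m_1$.
- **(C2)** $(m_1*m_2)^{\downarrow M}=m_1^{\downarrow K\cap M}*m_2^{\downarrow L\cap M}$ whenever $Z\subseteq M\subseteq K\cup L$.
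- **(C3)** $\delta_D*m_2=m_2[D]$ whenever $K\subseteq L$ and $D$ is focal for $m_2^{\downarrow K}$.

It is *neutral* if, for all $W$,
$$m_1*m_2^{\uparrow L\cup W}=(m_1*m_2)^{\uparrow K\cup L\cup W}, \tag{N}$$
and *stepwise* if, for all $M$ with $Z\subseteq M\subseteq L$,
$$(m_1*m_2^{\downarrow M})*m_2=m_1*m_2. \tag{S}$$

**Remark** Condition (C3) holds for every operator that satisfies (C1), respects mixtures in its first argument, and obeys $m^{\downarrow K}*m=m$. Indeed, in that case
$$m=\sum_D m^{\downarrow K}(D)\,(\delta_D*m).$$
By (C1), all focal elements of $\delta_D*m$ project onto $D$, so this decomposition is unique.

The operator $\triangleright$ is admissible by (1) and Lemmas 1 and 5 of [8]. It is also stepwise. To see this, take $m_1=\delta_A$ and $D=A^{\downarrow Z}$. If $D$ is focal for $m_2^{\downarrow Z}$, then (S) is the chain rule for conditional probabilities. If it is not, then $D\times\mathbf X_{M\setminus Z}$ is not focal for $m_2^{\downarrow M}$, and both sides are the vacuous extension of $\delta_A$.

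We now modify case [b]. Say that $B\subseteq\mathbf X_L$ *covers* $D\subseteq\mathbf X_Z$ if $D\subseteq B^{\downarrow Z}$.

**Definition 2** Among the focal elements $B$ of $m$ that cover $D$, let $\mathcal T(D)$ consist of those for which $|B^{\downarrow Z}|$ is smallest. Let $m\langle D\rangle$ be the normalized restriction of $m$ to $\mathcal T(D)$, or the vacuous assignment if no focal element covers $D$. The *covering composition* is
$$m_1\blacktriangleright m_2=\sum_{A,B}m_1(A)\; m_2\langle A^{\downarrow Z}\rangle(B)\;\delta_{A\otimes B}. \tag{2}$$

In every nonzero term, $B$ covers $A^{\downarrow Z}$, so that
$$(A\otimes B)^{\downarrow K}=A. \tag{3}$$
In particular the joins are nonempty, and (2) is always a basic assignment.

## 3 Basic properties of covering composition

**Lemma 1** *For all $m_1,m_2$ the following hold.*

(i) *If each focal element of $m_1^{\downarrow Z}$ is focal for $m_2^{\downarrow Z}$, or if $m_2$ is Bayesian, then $m_1\blacktriangleright m_2=m_1\triangleright m_2$.*

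(ii) *Every event has at least as much belief under $m_1\blacktriangleright m_2$ as under $m_1\triangleright m_2$.*

(iii) *The operator $\blacktriangleright$ is neutral.*

(iv) *If $m_2^{\downarrow Z}$ is vacuous, then $m_1\blacktriangleright m_2$ is Dempster's combination $m_1\oplus m_2$.*

*Proof.* **ad (i)** If $D$ is focal for $m_2^{\downarrow Z}$, its smallest covers are those projecting exactly onto $D$. Hence $m_2\langle D\rangle=m_2[D]$. For Bayesian $m_2$ this equality holds for every $D$, since a singleton covers only its own projection.

**ad (ii)** Formulas (1) and (2) differ only for sets $A$ whose mass is sent by (1) to $A\otimes\mathbf X_L$. Formula (2) distributes this mass among subsets of $A\otimes\mathbf X_L$.

**ad (iii)** We may assume $W\cap L=\emptyset$. After the extension, the shared variables are $Z'=Z\cup(W\cap K)$. The set $B\times\mathbf X_W$ covers $A^{\downarrow Z'}$ if and only if $B$ covers $A^{\downarrow Z}$. All the cardinalities compared in Definition 2 are multiplied by $|\mathbf X_{W\cap K}|$. Thus the same sets $B$ are chosen with the same weights, and
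$$A\otimes(B\times\mathbf X_W)=(A\otimes B)\times\mathbf X_{W\setminus K}.$$

**ad (iv)** Here $m_2\langle D\rangle=m_2$ for all $D$. So (2) is Dempster's rule, and by (3) there is no conflict. ∎

**Lemma 2** *The operator $\blacktriangleright$ has the following properties.*

(i) *It is admissible.*

(ii) *$m_1\blacktriangleright m_2=m_2\blacktriangleright m_1$ if and only if $m_1,m_2$ are projective. For $K\subseteq L$, $m_2^{\downarrow K}\blacktriangleright m_2=m_2$.*

(iii) *If $m_i$ is defined on $\mathbf X_{K_i}$ and $K_1\supseteq K_2\cap K_3$, then*
$$(m_1\blacktriangleright m_2)\blacktriangleright m_3=(m_1\blacktriangleright m_3)\blacktriangleright m_2.$$

(iv) *$m_1\blacktriangleright m_2=m_1\blacktriangleright(m_1\blacktriangleright m_2)^{\downarrow L}$.*

*Proof.* **ad (i)** Condition (C1) follows from (3), and (C3) from Lemma 1(i). Let $Z\subseteq M\subseteq K\cup L$. Membership of a focal element $B$ in $\mathcal T(D)$ depends only on $B^{\downarrow Z}$ and $m_2^{\downarrow Z}$. Therefore
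$$(m_2\langle D\rangle)^{\downarrow L\cap M}=m_2^{\downarrow L\cap M}\langle D\rangle .$$
Together with $(A\otimes B)^{\downarrow M}=A^{\downarrow K\cap M}\otimes B^{\downarrow L\cap M}$, this gives (C2).

**ad (ii)** On projective pairs $\blacktriangleright$ agrees with $\triangleright$, so Lemma 1 of [8] applies. Conversely, if the two compositions are equal, then by (C1) both $m_1$ and $m_2$ are marginals of their common value.

**ad (iii)** By assumption, $K_3\cap(K_1\cup K_2)=K_1\cap K_3$. In view of (3), the left-hand side equals
$$\sum_{A,B,C}m_1(A)\;m_2\langle A^{\downarrow K_1\cap K_2}\rangle(B)\;m_3\langle A^{\downarrow K_1\cap K_3}\rangle(C)\;\delta_{A\otimes B\otimes C}.$$
By symmetry, so does the right-hand side.

**ad (iv)** Put $\nu=(m_1\blacktriangleright m_2)^{\downarrow L}=m_1^{\downarrow Z}\blacktriangleright m_2$. Each focal element $D$ of $m_1^{\downarrow Z}$ is focal for $\nu^{\downarrow Z}$, and
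$$\nu\langle D\rangle=\nu[D]=\sum_B m_2\langle D\rangle(B)\,\delta_{D\otimes B}.$$
Substitute this into (2) and use $A\otimes(A^{\downarrow Z}\otimes B)=A\otimes B$. ∎

These two lemmas yield Lemmas 1–6 of [8] for the new operator.

**Example 1** Take the assignments of Example 4 in [8]:
$$m_1(\{a_1\})=m_1(\mathbf X_1)=0.5,\qquad m_2(\{a_2\})=0.4,\quad m_2(\mathbf X_2)=0.6.$$
Let $m_2'=m_2^{\uparrow\{1,2\}}$. Table 1 shows that, under $\triangleright$, the extension halves the belief in $a_2$. Under $\blacktriangleright$ it has no effect. ♦

Table 1: The effect of a vacuous extension.

| Focal element | $m_1\triangleright m_2=m_1\blacktriangleright m_2$ | $m_1\triangleright m_2'$ | $m_1\blacktriangleright m_2'$ |
|---|---|---|---|
| $\{a_1\}\times\{a_2\}$ | 0.2 | 0 | 0.2 |
| $\{a_1\}\times\mathbf X_2$ | 0.3 | 0.5 | 0.3 |
| $\mathbf X_1\times\{a_2\}$ | 0.2 | 0.2 | 0.2 |
| $\mathbf X_1\times\mathbf X_2$ | 0.3 | 0.3 | 0.3 |

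## 4 Stepwise composition

We begin by showing that the new operator is not stepwise.

**Example 2** On three binary variables, let $m_2$ give mass $1/2$ to each of
$$\{00,10,11\}\times\{0\}\quad\text{and}\quad\{00,01,11\}\times\{1\}.$$
Let $m_1=\delta_{\{0\}}$ on the first variable. Under $m_1\blacktriangleright m_2$, the belief in $x_3=0$ is $1/2$.

On the other hand, $m_1\blacktriangleright m_2^{\downarrow\{1,2\}}$ gives mass $1/2$ to each of $\{00\}$ and $\{00,01\}$. In the second step, the mass of $\{00\}$ is split equally between its two covers, and the belief in $x_3=0$ becomes $1/4$. ♦

The failure comes from fibres of unequal size. Call $B\subseteq\mathbf X_L$ *uniform* if, for each $M\subseteq L$, all fibres of the projection $B\to B^{\downarrow M}$ have the same cardinality. Such sets are the supports of Chan's quasi-uniform distributions [2]. Cartesian products are uniform. If the frames are groups, so are all cosets of subgroups of $\mathbf X_L$, and in particular affine subspaces over a finite field.

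**Theorem 1** *If all focal elements of $m_2$ are uniform, then for every $m_1$ and every $M$ with $Z\subseteq M\subseteq L$,*
$$(m_1\blacktriangleright m_2^{\downarrow M})\blacktriangleright m_2=m_1\blacktriangleright m_2 .$$

*Proof.* Formula (2) is linear in $m_1$, so let $m_1=\delta_A$ and $D=A^{\downarrow Z}$. If no focal element covers $D$, none covers $D\times\mathbf X_{M\setminus Z}$, and both sides are the vacuous extension of $\delta_A$.

Otherwise, let $s$ be the common value of $|B^{\downarrow Z}|$ for $B\in\mathcal T(D)$. Partition $\mathcal T(D)$ into the nonempty classes
$$\mathcal T_E=\{B\in\mathcal T(D): D\otimes B^{\downarrow M}=E\},\qquad E\subseteq \mathbf X_M .$$
The first step gives $A\otimes E$ the mass $m_2(\mathcal T_E)/m_2(\mathcal T(D))$, where $m_2$ of a family denotes its total mass. In the second step the shared variables are $M$, and $(A\otimes E)^{\downarrow M}=E$. We claim that
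$$\mathcal T(E)=\mathcal T_E. \tag{4}$$

For a uniform set $B$, each fibre of $B^{\downarrow M}\to B^{\downarrow Z}$ has $|B^{\downarrow M}|/|B^{\downarrow Z}|$ elements. Let $B$ be any focal element covering $E$. Since $E^{\downarrow Z}=D$, it covers $D$, so $|B^{\downarrow Z}|\ge s$. Moreover $E\subseteq D\otimes B^{\downarrow M}$. Hence
$$|E|\le|D\otimes B^{\downarrow M}|=|D|\,\frac{|B^{\downarrow M}|}{|B^{\downarrow Z}|}\le\frac{|D|}{s}\,|B^{\downarrow M}|.$$
Thus $|B^{\downarrow M}|\ge s|E|/|D|$, with equality exactly when $B\in\mathcal T_E$. Since $\mathcal T_E$ is nonempty and its members cover $E$, (4) follows.

The second step therefore selects $B\in\mathcal T_E$ with weight $m_2(B)/m_2(\mathcal T_E)$ and produces $A\otimes E\otimes B=A\otimes B$. The product of the two weights is $m_2(B)/m_2(\mathcal T(D))$, as in the direct composition. ∎

One might hope to remove Example 2 by a better choice of covers, or by a rule of a different kind. To exclude this, we first identify marginals on which all admissible neutral operators agree.

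**Lemma 3** *Let $*$ be admissible and neutral. Let $m$ be an assignment on $\mathbf X_L$, let $K,S\subseteq L$, and let $\emptyset\neq D\subseteq\mathbf X_K$. Suppose that*

(a) *$m^{\downarrow K\cup S}$ is the vacuous extension of $m^{\downarrow S}$;*

(b) *$D^{\downarrow K\cap S}$ is focal for $m^{\downarrow K\cap S}$.*

*Then $(\delta_D*m)^{\downarrow S}=m^{\downarrow S}[D^{\downarrow K\cap S}]$.*

*Proof.* By (C2), then by (a) and (N),
$$(\delta_D*m)^{\downarrow K\cup S}=\delta_D*m^{\downarrow K\cup S}=\delta_D*m^{\downarrow S}.$$
By (C2) again, the marginal of the last assignment on $S$ is $\delta_{D^{\downarrow K\cap S}}*m^{\downarrow S}$. Now apply (b) and (C3). ∎

The next proof uses two different first arguments. These marginals force both to the same intermediate assignment, but to different final ones.

**Theorem 2** *Suppose that eleven variables have frames of the same size $q\ge2$. Then no admissible operator is both neutral and stepwise.*

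*More precisely, let $*$ be admissible and neutral, and let $\varepsilon>0$. There exist $m_1$ with one focal element, $m_2$ with two, and $M$ with $K\subseteq M\subseteq L$, such that the beliefs given to some value of a single variable by*
$$m_1*m_2\qquad\text{and}\qquad(m_1*m_2^{\downarrow M})*m_2$$
*differ by more than $\frac12-\varepsilon$.*

*Proof.* Identify the eleven frames with $\mathbb Z_q$. Call the variables, and also their values,
$$e,\ f,\ u_1,\dots,u_4,\ v_1,\dots,v_4,\ t.$$
Let $L$ consist of all eleven, and put $M=L\setminus\{t\}$. Define $B_0\subseteq\mathbf X_M$ by the conditions
$$e\in\{0,1\},\qquad v_1=(1-e)u_1,\qquad v_2=(1-e)u_2, \tag{5}$$
$$f\in\{0,1\},\qquad v_3=(1-f)u_3,\qquad v_4=(1-f)u_4. \tag{6}$$
Further, put
$$B_1=\{x\in B_0: ef=0\},\qquad R=\{x\in B_0: v_1+v_2+v_3+v_4=1\}.$$
If $e=f=1$, all $v_i$ vanish. Hence $R\subseteq B_1$. For $0<p<1$ let
$$m=(1-p)\,\delta_{B_0\times\{0\}}+p\,\delta_{B_1\times\{1\}}.$$
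We compose two projections of $R$ with $m$.

**A.** Let $I=\{v_1,v_2,v_3,v_4\}$, $H=R^{\downarrow I}$ and $\mu=\delta_H*m$. Taking $e=f=0$ and $u_i=v_i$ shows two things: $H$ is the whole solution set of $\sum v_i=1$, and both $B_0$ and $B_1$ project onto $\mathbf X_I$. In particular, the projection of $H$ on any proper subset of $I$ is the full frame.

Lemma 3 therefore applies with $K=I$ and $S=\{v_1,t\}$. It gives $\mu^{\downarrow S}=m^{\downarrow S}$, so the belief in $t=1$ under $\mu$ is $p$.

Next take $S_1=\{e,u_1,u_2,v_1,v_2,v_3\}$, so that $I\cup S_1=S_1\cup\{v_4\}$. The projections of both $B_0$ and $B_1$ on $I\cup S_1$ consist of all points satisfying (5). Indeed, any such point extends to $B_1$ by setting $f=0$, $u_3=v_3$ and $u_4=v_4$. Thus $v_4$ is unconstrained and (a) holds. Condition (b) holds because $I\cap S_1$ is a proper subset of $I$.

By Lemma 3, for every focal element $F$ of $\mu^{\downarrow M}$, the set $F^{\downarrow S_1}$ consists exactly of the points of $\mathbf X_{S_1}$ satisfying (5). Symmetrically, for $S_2=\{f,u_3,u_4,v_3,v_4,v_1\}$, the set $F^{\downarrow S_2}$ consists exactly of the points satisfying (6). Also $F^{\downarrow I}=H$ by (C1). These three facts imply $F\subseteq R$.

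Conversely, let $x\in R$. Its coordinates $v_i$ do not all vanish, and by symmetry we may assume $(v_3,v_4)\ne(0,0)$. Choose $x'\in F$ agreeing with $x$ on $S_1$. The equation $\sum v_i=1$ makes the two points agree on $v_4$. Then (6) forces $f=0$, $u_3=v_3$ and $u_4=v_4$ in both. So $x=x'\in F$.

Consequently $F=R$, and (C2) gives
$$\delta_H*m^{\downarrow M}=\delta_R. \tag{7}$$

**B.** Let $J=\{e,f,u_1,\dots,u_4\}$, $G=R^{\downarrow J}$ and $\nu=\delta_G*m$. Fix $i\in\{1,2,3,4\}$ and take $S=\{e,f,u_i,v_i,t\}$. In both focal elements of $m^{\downarrow J\cup S}$, the three variables $u_j$ with $j\neq i$ are unconstrained. So (a) holds with $K=J$.

For each $(e,f)\in\{00,01,10\}$, substituting (5) and (6) into $\sum v_i=1$ gives an equation in which at least two of the $u_j$ have coefficient 1. It can be solved with any prescribed value of $u_i$. Therefore
$$G^{\downarrow J\cap S}=\{00,01,10\}\times\mathbb Z_q .$$
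This is the projection of $B_1$ and differs from that of $B_0$. Hence (b) holds, and Lemma 3 shows that the only focal element of $\nu^{\downarrow S}$ is the projection of $B_1\times\{1\}$.

As $i$ was arbitrary, every point of every focal element $F$ of $\nu$ satisfies (5), (6) and $t=1$. Such a point is determined by its coordinates in $J$. Since $F^{\downarrow J}=R^{\downarrow J}$ by (C1), we obtain $F=R\times\{1\}$. Thus the belief in $t=1$ under $\nu$ is 1, and (C2) gives
$$\delta_G*m^{\downarrow M}=\delta_R. \tag{8}$$

**C.** By (7) and (8), both two-step compositions equal $\delta_R*m$. Let $b$ be the belief that this assignment gives to $t=1$. The direct compositions give that event the beliefs $p$ and $1$, and
$$\max\{|b-p|,\ |b-1|\}\ge\frac{1-p}{2}.$$
Choosing $p<\min\{1,2\varepsilon\}$ completes the proof. ∎

**Remark** The obstruction does not come from conflicting evidence. Since $R\subseteq B_1\subseteq B_0$, every pair composed in the proof has zero conflict in Dempster's sense. The theorem therefore also applies to partial operators that are defined at least on all such pairs.

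## 5 Compositional models

Let $m_j$ be an assignment on $\mathbf X_{K_j}$ for $j=1,\dots,n$. Composing from left to right, write
$$\mu_j=m_1\blacktriangleright\dots\blacktriangleright m_j,\qquad Z_j=K_j\cap(K_1\cup\dots\cup K_{j-1}).$$
As in [8], a sequence is *perfect* for an operator if each $m_j$, $j\ge2$, commutes with the composition of its predecessors. Parts (i) and (ii) below transfer Lemma 7 and Theorems 1–3 of [8] to the new operator.

**Theorem 3** *For every sequence $m_1,\dots,m_n$ the following hold.*

(i) *It is perfect for $\blacktriangleright$ if and only if it is perfect for $\triangleright$, and if and only if every $m_j$ is a marginal of $\mu_n$. In this case both operators generate the same model.*

(ii) *The assignments $\hat m_1=m_1$ and $\hat m_j=\mu_{j-1}^{\downarrow Z_j}\blacktriangleright m_j$ form a perfect sequence generating $\mu_n$.*

(iii) *The model $\mu_n$ does not change if any $m_j$ is vacuously extended to further variables from $K_1\cup\dots\cup K_{j-1}$.*

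(iv) *If $m_j^{\downarrow Z_j}$ is vacuous for all $j\ge2$, then $\mu_n=m_1\oplus\dots\oplus m_n$.*

*Proof.* **ad (i)** For either operator, commuting is equivalent to projectivity, and on projective pairs the operators agree. Induction on $j$ gives the first equivalence and the equality of the models. Theorem 1 of [8] then shows that the members of a perfect sequence are marginals of $\mu_n$. Conversely, if every $m_j$ is a marginal of $\mu_n$, it is projective with $\mu_{j-1}$, which is another marginal of $\mu_n$.

**ad (ii)** By (C2), $\hat m_j=\mu_j^{\downarrow K_j}$, which is a marginal of $\mu_n$. Lemma 2(iv) gives $\mu_j=\mu_{j-1}\blacktriangleright\hat m_j$. So the new sequence generates $\mu_n$, and it is perfect by (i).

**ad (iii), (iv)** Apply Lemma 1(iii) and Lemma 1(iv), respectively, at each step. ∎

Directed graphical belief function models are known to have compositional representations [6]. By (iv), covering composition produces such a model directly from its conditionals, taken in a topological order.

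Now consider models whose focal elements are all Cartesian products, or all affine sets. Each of these families is preserved by projections and nonempty joins. On each, $\blacktriangleright$ is admissible, neutral and, by Theorem 1, stepwise. The first family includes everything that $\triangleright$ generates from Bayesian assignments (cf. [4]).

The last assertion shows that, for binary variables, the affine family cannot be enlarged. Assume an unlimited supply of variables with frame $\mathbb Z_2$. Call a family $\mathcal C$ of nonempty subsets of the finite products $\mathbf X_K$ *closed* if it is preserved by projections, nonempty joins and injective renaming of variables. A *$\mathcal C$-assignment* is one whose focal elements lie in $\mathcal C$.

**Theorem 4** *Let $\mathcal C$ be a closed family containing all affine sets. An admissible, neutral and stepwise operator on $\mathcal C$-assignments exists if and only if $\mathcal C$ contains only affine sets.*

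*Proof.* Sufficiency was just observed. For necessity, by Theorem 2 it is enough to show that one non-affine member forces $\mathcal C$ to contain all nonempty sets. This is a classical fact going back to Post's classification [9], and we include the short argument.

If $A\in\mathcal C$ is not affine, there are $x,y,z\in A$ with $x+y+z\notin A$. Join $A$ with the graph of the affine map
$$(u,v)\mapsto x+u(x+y)+v(x+z),$$
and project on $(u,v)$. The result is $\{00,10,01\}$, so the relation $uv=0$ belongs to $\mathcal C$.

The relation $w=uv$ is the conjunction of
$$w(1+u)=0,\qquad w(1+v)=0,\qquad (u+w)(v+w)=0.$$
Introducing auxiliary variables for the affine expressions, joining and projecting shows that it also belongs to $\mathcal C$.

Every Boolean function is a polynomial over $\mathbb Z_2$, so the graph of every Boolean function lies in $\mathcal C$. Any nonempty set is obtained from the graph of its indicator by fixing the output to 1 and projecting. All joins used are nonempty, since they describe subsystems of solvable systems. ∎

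## 6 Conclusions

The sensitivity to vacuous extension hidden in Example 4 of [8] can be removed while keeping every lemma and theorem of that paper. Within the class of admissible operators, however, one must then give up stepwise composition, already on eleven binary variables. The operators $\triangleright$ and $\blacktriangleright$ realize the two alternatives. For Cartesian products and affine focal elements, no choice is needed.

Three problems remain open. We do not know the least number of variables for which the two laws are incompatible. We do not know whether they can be reconciled if (C3) is weakened to $m^{\downarrow K}*m=m$; by the remark in Section 2, such an operator could not respect mixtures in its first argument. Finally, Theorem 4 does not cover closed families incomparable with the affine sets, such as the solution sets of 2-CNF formulas.
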